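\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks
\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Hc{\mathcal{H}}
\def\Ic{\mathcal{I}}
\def\Kc{\mathcal{K}}
\def\Sc{\mathcal{S}}
\def\Yc{\mathcal{Y}}
\def\Zc{\mathcal{Z}}
\def\Pc{\mathscr{P}}
\def\Ms{\mathscr{M}}
\def\eps{\varepsilon}

\title{Existence of Weak Relaxed Equilibrium for Drift-Controlled Time-Inconsistent Mean Field Games with Common Noise and Nonlinear Preferences}
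\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that finite-horizon time-inconsistent mean field games with Brownian common noise have relaxed equilibria, provided that the action set is compact, the control acts through a bounded drift, and the idiosyncratic noise is uniformly elliptic. Both volatilities are Lipschitz in the state and may depend on the population. The objective is a continuously differentiable function of finitely or infinitely many conditional expectations, and it may vary continuously with the agent's current time, state and population. Mean--variance and rank-dependent criteria are included. The controlled drift and the rewards need only be measurable in the running state. All coefficients are continuous in the population, and those of the dynamics and rewards obey growth bounds uniform in it. The equilibrium is weak in the sense that the public filtration may be larger than that of the common noise. Without common noise it is deterministic and Markovian, so the result contains the existence theorem of Wang and Zhou. The proof applies a set-valued fixed-point theorem to Young measures that carry, together with the action, a forecast of the expected reward and of its gradient. We show that these forecasts remain exact under weak limits.
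\end{abstract}

\section{Introduction}

Mean field games (MFGs) were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} to describe equilibria among many small agents. Each agent responds to the distribution of the population, and this distribution must be the one that the responses produce. If the agents are exposed to aggregate shocks, the distribution is random. The fixed-point problem is then posed on a space of adapted measure-valued processes, where compact sets are scarce.

For time-consistent objectives, Carmona, Delarue and Lacker \cite{CDL} dealt with this difficulty by discretizing the common noise and taking limits in law. The result is a \emph{weak} equilibrium, in which the population need not be a function of the common noise alone. See \cite{BT,CSS,Djete,LLF} for later developments and \cite{Lacker} for the compactification method without common noise. In the compactification method, optimality is an inequality between two expectations, and such an inequality survives convergence in law.

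A time-inconsistent agent has no single expectation to maximize. Since Strotz \cite{Strotz}, one looks instead for a policy from which none of the agent's successive selves wishes to deviate. The framework of Bj\"ork, Khapko and Murgoci \cite{BKM} has three sources of inconsistency: dependence of the objective on the current time, dependence on the current state, and nonlinearity in conditional expectations. For a single agent, equilibria have been studied through equilibrium HJB equations \cite{BKM,Yong}, backward equations \cite{HP,PRP}, and vanishing entropy regularization \cite{WYZZ}. For smooth data and dependence on the current time, the equilibrium HJB equation has recently been solved globally with controlled volatility \cite{GWP}.

Fewer results are available for time-inconsistent MFGs. Structured models are treated in, e.g., \cite{CLWY,Qian}, and \cite{LYZ} characterizes equilibria of cooperative problems with common noise. Mei and Zhu \cite{MZ} obtain existence for separable data with a Lipschitz Hamiltonian optimizer. The most general existence theorems we know are those of Bayraktar, Wang, Yu and Zhang \cite{BWYZ} and of Wang and Zhou \cite{WZ}. Both concern a drift-controlled nondegenerate diffusion without common noise. In both, the objective is the expectation of a bounded reward, and the current time is the only source of inconsistency.

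We keep the compact action set, the bounded controlled drift and the nondegenerate idiosyncratic noise of \cite{WZ}, and consider
\begin{gather*}
dX_s=\big(b^0(s,X_s,m_s)+b(s,X_s,m_s,a_s)\big)ds+\sigma(s,X_s,m_s)dW_s+\sigma^0(s,X_s,m_s)dB_s,\\
J(t,x)=G\Big(\iota,\ \E_t\Big[\int_t^Tr(\iota;s,X_s,m_s,a_s)ds+F(\iota;X_T,m_T)\Big]\Big),\qquad \iota=(t,x,m_t).
\end{gather*}
Here $B$ is the common noise, and $r,F$ take values in a Hilbert space. Theorem \ref{thm:main} gives a weak relaxed equilibrium on every finite horizon under Assumption \ref{ass}. It extends the main theorem of \cite{WZ} in three ways.
\begin{itemize}
\item A Brownian common noise is allowed. Its coefficient may be degenerate and may depend on the state and the population.
\item All three sources of inconsistency are allowed at once, together with dependence on the current population. Examples are mean--variance criteria with state-dependent risk aversion and rank-dependent utility with a bounded utility and a $C^1$ distortion.
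\item Lipschitz dependence on the population and differentiability in the current time are replaced by continuity. The terminal reward need only be measurable in the state. The rewards may grow polynomially in the state, $b^0,\sigma,\sigma^0$ may grow linearly, and the initial law needs only two moments.
\end{itemize}
When $\sigma^0\equiv0$ the equilibrium is deterministic, so the last two extensions hold for the equilibrium notion of \cite{WZ} itself.

There are two main obstacles. First, the equilibrium condition involves the spatial gradient of a continuation value. This value is now a random field in a filtration that is not known in advance, and the parabolic estimates used in \cite{BWYZ,WZ} do not apply to it. We construct a field that plays the role of the gradient, and we approximate it uniformly by likelihood-ratio expressions that contain no derivative of any coefficient. Second, the Hamiltonian is nonlinear in conditional expectations, and these are not stable under convergence in law. We therefore record the agent's \emph{forecast} of the value and of the gradient as an extra coordinate of the Young measure that describes the policy. Correctness of the forecast can be expressed by linear identities, which pass to the limit. There they force the forecast coordinate to be a Dirac mass at the true conditional expectation.

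Several ingredients come from earlier work. The Kakutani map on Young measures and flows, and the verification by comparing nearby selves, follow \cite{WZ}. The discretization of the common noise follows \cite{CDL}, and the Girsanov formulation of an MFG follows \cite{CL}. The gradient bound rests on Bismut's integration by parts \cite{Bismut,EL}, which is used for MFGs without common noise in \cite{BWYZ,Djete}. The density estimate adapts the freezing method of \cite{FP,DR}. Adjoining conditional expectations to the state before taking limits is in the spirit of Aldous's extended weak convergence \cite{Aldous}.

Section \ref{sec:nota} fixes notation. Section \ref{sec:model} gives the model, the assumptions and the equilibrium notion. Section \ref{sec:proof} proves the uniform estimates and continuity results, solves the discretized fixed-point problem, passes to the limit, and verifies that the limit is an equilibrium.

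\subsection{Notations}\label{sec:nota}

Fix $T>0$. We write $\Pc(A)$ for the probability measures on $A$ and $m(\varphi)=\int\varphi\,dm$. The space $\Pc_2=\Pc_2(\R^d)$ carries the Wasserstein-2 metric, and $\Ms=C([0,T];\Pc_2)$ carries the corresponding uniform metric. Let $H$ be a separable real Hilbert space. For $v\in\R^d$, $z\in H$ and $p\in H^d$, put $v\cdot p=\sum_iv_ip_i\in H$ and $zv=(v_iz)_i\in H^d$. The density of $N(0,\delta^2I_d)$ is denoted by $\rho_\delta$.

An \emph{environment} is a complete probability space $(\Omega^0,\Gc,\P^0)$ with a filtration $\mathbb G=(\Gc_t)$ satisfying the usual conditions and a $d_0$-dimensional $\mathbb G$-Brownian motion $B$. We call $\mathbb G$ the public filtration. Let $(\Omega^1,(\Fc^1_t),\P^1)$ be the Wiener space of a $d_1$-dimensional Brownian motion $W$. On $\Omega^0\times\Omega^1$ put $\P=\P^0\otimes\P^1$, and let $\Fc_t$ and $\widehat\Fc_t$ be the completions of $\Gc_t\otimes\Fc^1_t$ and $\Gc\otimes\Fc^1_t$. Both filtrations are right-continuous, and $W$ is a Brownian motion for both. We write $\E_t=\E[\,\cdot\mid\Fc_t]$, and $\E^1$ for integration over $\Omega^1$. If $\xi$ depends on $W$ only through its increments after $t$, then $\E_t\xi=\E[\E^1\xi\mid\Gc_t]$.

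A \emph{field} is a measurable function of $(t,\omega^0,x)$; we suppress $\omega^0$. It is \emph{progressive} if it is measurable for the product of the $\mathbb G$-progressive $\sigma$-field and the Borel sets of $\R^d$. Stochastic integrals and conditional expectations that depend on parameters are taken in jointly measurable versions, the latter as optional projections \cite{SY}. Integrals against $W$ may be computed with $\omega^0$ frozen.

\section{Model Setup}\label{sec:model}

The action space $U$ is a nonempty compact metric space, and the initial law is $\nu\in\Pc_2$. A self is identified by a \emph{label} $\iota\in\Ic:=[0,T]\times\R^d\times\Pc_2$, whose spatial component is denoted by $x_\iota$. The data are Borel maps
\begin{gather*}
(b^0,\sigma,\sigma^0):[0,T]\times\R^d\times\Pc_2\to\R^d\times\R^{d\times d_1}\times\R^{d\times d_0},\qquad b:[0,T]\times\R^d\times\Pc_2\times U\to\R^d,\\
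r:\Ic\times[0,T]\times\R^d\times\Pc_2\times U\to H,\qquad F:\Ic\times\R^d\times\Pc_2\to H,\qquad G:\Ic\times H\to\R.
\end{gather*}
For $\varpi\in\Pc(U)$ we write $\tilde b(t,x,m,\varpi)=\int_Ub(t,x,m,a)\varpi(da)$, and similarly $\tilde r$.

\begin{Assumption}\label{ass}
There are constants $K,\eta>0$, $q\ge0$ and a compact convex symmetric set $\Kc\subset H$ for which the following hold, with $w(x):=(1+|x|^2)^{q/2}$.
\begin{itemize}
\item[(i)] \textbf{Controlled drift:} $|b|\le K$, and $b(t,x,\cdot,\cdot)$ is continuous for each $(t,x)$.
\item[(ii)] \textbf{Uncontrolled coefficients:} $\sigma\sigma^T\ge\eta I_d$. Each $\phi\in\{b^0,\sigma,\sigma^0\}$ is continuous in $m$ and satisfies
$$|\phi(t,0,m)|\le K,\qquad|\phi(t,x,m)-\phi(t,y,m)|\le K|x-y|.$$
\item[(iii)] \textbf{Rewards:} $r(\iota;s,x,m,a)$ and $F(\iota;x,m)$ belong to $w(x_\iota)w(x)\Kc$ and are continuous in $(m,a)$. For each $\iota$, as $\iota'\to\iota$,
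$$\Delta(\iota,\iota'):=\sup_{s,x,m,a}\frac{|r(\iota;s,x,m,a)-r(\iota';s,x,m,a)|+|F(\iota;x,m)-F(\iota';x,m)|}{w(x)}\to0.$$
\item[(iv)] \textbf{Aggregator:} $G(\iota,\cdot)$ is Fr\'echet differentiable, and its gradient $\nabla G$ is continuous on $\Ic\times H$.
\end{itemize}
\end{Assumption}

This assumption is in force throughout. If $H$ is finite dimensional, the condition involving $\Kc$ is simply a polynomial growth bound.

\begin{Definition}
Given an environment, a \emph{flow} is a $\mathbb G$-adapted process $m$ with paths in $\Ms$. A \emph{policy} is a $\Pc(U)$-valued progressive field $\pi$. A \emph{control} is a $\Pc(U)$-valued $(\Fc_t)$-progressive process $\alpha$.
\end{Definition}

Fix a flow $m$ and $(t,x)$. Let $X=X^{t,x}$ be the strong solution of
\begin{equation}\label{eq:X}
dX_s=b^0(s,X_s,m_s)ds+\sigma(s,X_s,m_s)dW_s+\sigma^0(s,X_s,m_s)dB_s,\qquad X_t=x.
\end{equation}
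The matrix $\Sigma:=(\sigma\sigma^T)^{-1}\sigma$ is bounded and satisfies $\sigma\Sigma^T=I_d$. For a control $\alpha$, define
$$L_s=\int_t^s\Sigma(u,X_u,m_u)dW_u,\qquad D^\alpha_s=1+\int_t^sD_u^\alpha\,\tilde b(u,X_u,m_u,\alpha_u)\cdot dL_u .$$
Under $D^\alpha_T\cdot\P$ the drift of $X$ is $b^0+\tilde b$. The law of the environment is unchanged, and the new idiosyncratic Brownian motion is independent of $\Gc$, by Girsanov's theorem in $(\widehat\Fc_s)$. With $\iota_{t,x}:=(t,x,m_t)$, the expected reward and the payoff are
$$Y^{\alpha,m}(t,x)=\E_t\Big[D_T^\alpha\Big(\int_t^T\tilde r(\iota_{t,x};s,X_s,m_s,\alpha_s)ds+F(\iota_{t,x};X_T,m_T)\Big)\Big],\qquad J^{\alpha,m}(t,x)=G\big(\iota_{t,x},Y^{\alpha,m}(t,x)\big).$$
A policy $\pi$ is used as the control $\pi(s,X_s)$. The control $\alpha\otimes_{t,\eps}\pi$ equals $\alpha_s$ on $[t,t+\eps]$ and $\pi(s,X_s)$ afterwards. The population induced by $(\pi,m)$ is the conditional law of the state given the environment:
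$$\mu_t^{\pi,m}(\varphi)=\int_{\R^d}\E^1\big[D_T^{\pi,0,x}\varphi(X_t^{0,x})\big]\nu(dx).$$

\begin{Definition}\label{def:eq}
A \emph{weak relaxed mean-field equilibrium} consists of an environment, a policy $\pi^*$ and a flow $m^*$ with the following properties.
\begin{itemize}
\item[(a)] (Intra-personal equilibrium) For every $(t,x)\in[0,T)\times\R^d$ there are $[0,\infty]$-valued random variables $e_j\to0$ a.s.\ such that, for every $j\in\N$, every $0<\eps\le(T-t)/j$ and every control $\alpha$,
\begin{equation}\label{eq:spike}
J^{\alpha\otimes_{t,\eps}\pi^*,m^*}(t,x)-J^{\pi^*,m^*}(t,x)\le\eps\,e_j\quad\text{a.s.}
\end{equation}
\item[(b)] (Consistency) Almost surely, $m^*_t=\mu_t^{\pi^*,m^*}$ for all $t\in[0,T]$.
\end{itemize}
When $\sigma^0\equiv0$ we may omit $B$. The equilibrium is called \emph{deterministic} if $\Omega^0$ is a single point.
\end{Definition}

In the deterministic case, (a) gives the usual condition that the upper limit of $\eps^{-1}$ times the gain is nonpositive, uniformly over all deviations.

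\begin{Remark}\label{rem:examples}\normalfont
(1) The model of \cite{WZ} is the case $b^0=0$, $\sigma^0=0$, $H=\R$, $q=0$, $G(\iota,z)=z$, with rewards $r((s-\tau)^+,x,m,a)$ and $F(\tau,x,m)$, where $\tau$ is the time component of $\iota$. The hypotheses of \cite{WZ} give $\Delta(\iota,\iota')\le C|\tau-\tau'|$ and imply Assumption \ref{ass}. By Girsanov's theorem, the strong solution used there has the law of $X$ under $D_T^\pi\cdot\P$. A deterministic equilibrium is therefore an equilibrium in the sense of \cite[Definition 2.2]{WZ}.

(2) Let $d=1$, $H=\R^3$, $q=2$, $r=(\psi(|s-\tau|)r_0(s,x,m,a),0,0)$, $F=(0,x,x^2)$ and $G(\iota,z)=z_1+z_2-\gamma(\iota)(z_3-z_2^2)$. Here $r_0$ is bounded and continuous in $(m,a)$, and $\psi,\gamma$ are continuous. This is a mean--variance criterion with a discounted running reward, and the risk aversion depends on time, wealth and the population.

(3) Let $u(x,m)\in[0,1]$ be Borel and continuous in $m$, and let $\psi\in C^1(\R)$ have a bounded derivative. Take $H=L^2(0,1)$, $r=0$, $F=\mathbf 1_{(0,u(x,m))}$ and $G(z)=\int_0^1\psi(z(c))dc$. The range of $F$ is relatively compact. The payoff is the rank-dependent utility $\int_0^1\psi\big(\mathbb Q(u(X_T,m_T)>c\mid\Fc_t)\big)dc$, where $\mathbb Q=D^\alpha_T\cdot\P$.
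\end{Remark}

\section{Existence of Equilibrium by a Fixed Point Argument with Forecasts}\label{sec:proof}

We begin with the compact sets and with estimates that hold in every environment. Put $h=\rho_1$. For a compact metric space $A$, let $\Yc(A)$ be the set of Young measures $\Lambda=h(x)\,dt\,dx\,\Lambda(t,x,da)$ on $[0,T]\times\R^d\times A$, with the weak topology. We use three standard facts; see \cite[Chapter IV]{Warga} and \cite{Lacker}.
\begin{itemize}
\item[(Y1)] $\Yc(A)$ is convex, compact and metrizable.
\item[(Y2)] Let $\Lambda^n\to\Lambda$. Let $\phi_n,\phi$ be measurable, continuous in $a$, and dominated by one function in $L^1(h\,dt\,dx)$. If $\sup_a|\phi_n-\phi|(t,x,a)\to0$ for a.e.\ $(t,x)$, then $\int\phi_nd\Lambda^n\to\int\phi\,d\Lambda$.
\item[(Y3)] Call a random element $\Lambda$ of $\Yc(A)$ adapted if its restriction $\Lambda|_{[0,t]}$ is $\Gc_t$-measurable for each $t$. An adapted $\Lambda$ has a progressive kernel.
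\end{itemize}
We view a policy as an adapted random element of $\Yc(U)$.

For a continuous path $\mathsf x$ in $\R^d$, let $[\mathsf x]$ be its $\frac14$-H\"older seminorm. For a law $Q$ on paths, put
$$\Theta(Q)=\int\frac{[\mathsf x]^4}{(1+|\mathsf x_0|)^{2}}\,Q(d\mathsf x).$$
Let $\Ms_c$ be the set of marginal flows of the laws $Q$ with initial law $\nu$ and $\Theta(Q)\le c$.

\begin{Lemma}\label{lm:compact}
For each $c>0$, the set $\Ms_c$ is a nonempty compact convex subset of $\Ms$.
\end{Lemma}

\begin{proof}
The set of such laws $Q$ is convex, contains the law of a constant path, and is weakly closed because $\Theta$ is lower semicontinuous. The event $E_k=\{[\mathsf x]>k(1+|\mathsf x_0|)\}$ satisfies $Q(E_k)\le c/k^4$ and $\int_{E_k}[\mathsf x]^2dQ\le c/k^2$. Since $\mathsf x_0$ has the fixed law $\nu\in\Pc_2$, the laws are tight and integrate $\|\mathsf x\|_\infty^2$ uniformly. They thus form a compact set for the Wasserstein-2 metric on path space. The map to marginal flows is affine and $1$-Lipschitz.
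\end{proof}

The map $m\mapsto(m_t(\varphi))_{t\in[0,T],\varphi\in C_b}$ is affine, continuous and injective. It identifies $\Ms_c$ with a compact convex subset of a product of real lines.

From now on, $C$ denotes a constant that depends only on $T$, $\nu$, the dimensions, the constants in Assumption \ref{ass}, the diameter of $\Kc$ and any moment exponent in use. It never depends on the environment, the flow or the control. For $X=X^{t,x}$ put
$$N_\eps=\eps^{-1}(L_{t+\eps}-L_t),\qquad0<\eps\le T-t.$$
For $k\ge1$ and $t\le u\le s\le T$, the usual SDE estimates give
\begin{equation}\label{eq:moments}
\begin{gathered}
\E_t\sup_l(1+|X_l|)^k\le C(1+|x|)^k,\qquad\E_t|X_s-X_u|^k\le C(1+|x|)^k(s-u)^{k/2},\\
\E_u(D^\alpha_s/D^\alpha_u)^k\le C,\qquad\E_t|N_\eps|^k\le C\eps^{-k/2}.
\end{gathered}
\end{equation}

\begin{Lemma}[Conditional densities]\label{lm:density}
Let $X=X^{t,x}$ and $t\le u<s\le T$. The conditional law of $X_s$ given $\widehat\Fc_u$ has a.s.\ a density $\varrho$, and
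\begin{equation}\label{eq:density}
\E\|\varrho-\varrho*\rho_\delta\|_{L^1}\le C(1+|x|)\delta^{1/2},\qquad0<\delta\le(s-u)^{2/3}.
\end{equation}
For every real field $\phi$ with $|\phi|\le1$ and every $\delta\in(0,1]$,
\begin{equation}\label{eq:average}
\E\Big|\int_t^T(\phi-\phi*\rho_\delta)(s,X_s)ds\Big|^2\le C(1+|x|)\delta^{1/2}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\varrho$ first denote the conditional law. Put $\eps=\delta^{3/2}\le s-u$ and
$$X'=X_{s-\eps}+\int_{s-\eps}^s\sigma(l,X_{s-\eps},m_l)dW_l+\int_{s-\eps}^s\sigma^0(l,X_{s-\eps},m_l)dB_l .$$
By \eqref{eq:moments}, $\E|X_s-X'|\le C(1+|x|)\eps$. The first integrand and the second integral are $\widehat\Fc_{s-\eps}$-measurable. Given $\widehat\Fc_{s-\eps}$, the variable $X'$ is therefore Gaussian with covariance at least $\eta\eps I_d$. Its conditional density $\varrho'$ given $\widehat\Fc_u$ is a mixture of such Gaussians, so $\|D^2\varrho'\|_{L^1}\le C/\eps$ and $\|\varrho'*\rho_\delta-\varrho'\|_{L^1}\le C\delta^2/\eps$. Also,
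$$\|(\varrho-\varrho')*\rho_\delta\|_{L^1}\le C\delta^{-1}\E\big[|X_s-X'|\mid\widehat\Fc_u\big].$$
Using these two bounds for $\delta$ and $\delta/2$, with the same $\eps$, we get
$$\E\|\varrho*\rho_\delta-\varrho*\rho_{\delta/2}\|_{L^1}\le C\big((1+|x|)\eps/\delta+\delta^2/\eps\big)\le C(1+|x|)\delta^{1/2}.$$
Summing over $2^{-j}\delta$ shows that $\varrho*\rho_{2^{-j}\delta}$ converges a.s.\ in $L^1(\R^d)$. The limit is a density of $\varrho$, and \eqref{eq:density} follows.

Let $\psi=\phi-\phi*\rho_\delta$. The left side of \eqref{eq:average} equals
$$2\iint_{t<u<s<T}\E\big[\psi(u,X_u)\,\E[\psi(s,X_s)\mid\widehat\Fc_u]\big]du\,ds .$$
The inner conditional expectation is $\int\phi(s,y)(\varrho-\varrho*\rho_\delta)(y)dy$. Apply \eqref{eq:density} where $s-u\ge\delta^{3/2}$ and use $|\psi|\le2$ elsewhere.
\end{proof}

In particular, for $s>t$ the law of $(\omega^0,X_s)$ is absolutely continuous with respect to $\P^0\otimes dy$. A statement about fields that holds for a.e.\ $(s,\omega^0,y)$ may thus be evaluated at $y=X_s$. This shows that payoffs and induced flows do not depend on the version of a policy. It also makes the following use of the flow property of \eqref{eq:X} independent of versions: to compute $\E_s$ of a functional of the state and the increments of $W$ after $s$, compute it for $X^{s,y}$ and put $y=X_s$.

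\begin{Lemma}[Likelihood-ratio estimates]\label{lm:bismut}
Let $X=X^{t,x}$ and $t<l\le T$. Let $f:\Omega^0\times\R^d\to H$ be $\Gc_l\otimes\mathcal B(\R^d)$-measurable with $|f|\le w$. Then, a.s.,
\begin{align}
|\E_t[f(X_l)N_\eps]|&\le Cw(x)(l-t)^{-1/2},&&0<\eps\le T-t,\label{eq:bis1}\\
|\E_t[f(X_l)(N_\eps-N_{\eps'})]|&\le Cw(x)\,\eps^{1/2}(l-t)^{-1/2},&&0<\eps'\le\eps\le l-t.\label{eq:bis2}
\end{align}
\end{Lemma}

\begin{proof}
\textbf{Step 1.} We make some reductions. If $\eps>l-t$, then $\E_t[f(X_l)N_\eps]=\frac{l-t}\eps\E_t[f(X_l)N_{l-t}]$, so we may assume $\eps\le l-t$. Pairing with a countable dense set of unit vectors reduces the claim to real $f$. By approximation in $L^2$ of the law of $(\omega^0,X_l)$, we may take $f=w\sum_i\mathbf 1_{A_i}\varphi_i$, a finite sum with disjoint $A_i\in\Gc_l$ and $\varphi_i\in C_c^\infty$, $|\varphi_i|\le1$.

Now mollify $b^0,\sigma,\sigma^0$ in $x$. The mollified coefficients converge uniformly and have the same Lipschitz constant. They are eventually elliptic with constant $\eta/2$, and the corresponding $X_l$ and $N_\eps$ converge in $L^2$. So we may assume that the coefficients have bounded spatial derivatives of all positive orders, provided our constants involve only the first.

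\textbf{Step 2.} Let $\mathsf J_{s,u}$ be the Jacobian of the flow of \eqref{eq:X} from time $s$ to time $u$, along $X$. Then $\E_s|\mathsf J_{s,u}-I_d|^k\le C(u-s)^{k/2}$. Put $\bar p_s=\E_s[\mathsf J_{s,l}^TDf(X_l)]$. By the chain rule,
\begin{equation}\label{eq:chain}
\bar p_s=\E_s[\mathsf J_{s,u}^T\bar p_u],\qquad s\le u\le l.
\end{equation}
Write $\sigma_s,\Sigma_s$ for the coefficients along $X$. We claim Bismut's identity
\begin{equation}\label{eq:ibp}
\E\Big[f(X_l)\int_t^l\theta_s\cdot dW_s\Big]=\E\int_t^l\bar p_s\cdot\sigma_s\theta_s\,ds
\end{equation}
for square-integrable progressive $\theta$. By continuity it suffices to treat bounded $\theta$. Let $X^\lambda$ solve \eqref{eq:X} with $W+\lambda\int_t^\cdot\theta\,ds$ in place of $W$, and let $Z^\lambda$ be the stochastic exponential of $-\lambda\int_t^\cdot\theta\cdot dW$. Under $Z^\lambda_T\cdot\P$ the shifted process is a Brownian motion independent of $\Gc$, and the law on $\Gc$ is unchanged. Hence $\E[Z_l^\lambda f(X_l^\lambda)]=\E f(X_l)$. Differentiate at $\lambda=0$, where $\partial_\lambda X_l^\lambda=\int_t^l\mathsf J_{s,l}\sigma_s\theta_sds$. This gives \eqref{eq:ibp}.

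\textbf{Step 3.} Take $\theta_u=\mathbf 1_A\mathbf 1_{(s,l]}(u)\Sigma_u^T\mathsf J_{s,u}v$ with $A\in\Fc_s$ and $v\in\R^d$. By \eqref{eq:chain} and \eqref{eq:ibp},
$$(l-s)\,\bar p_s\cdot v=\E_s\Big[f(X_l)\int_s^l\Sigma_u^T\mathsf J_{s,u}v\cdot dW_u\Big],\qquad\text{so}\qquad|\bar p_s|\le Cw(X_s)(l-s)^{-1/2}.$$
Taking $\theta_u=\mathbf 1_A\mathbf 1_{(t,t+\eps]}(u)\Sigma_u^Tv$ with $A\in\Fc_t$ gives $\E_t[f(X_l)N_\eps]=\eps^{-1}\int_t^{t+\eps}\E_t\bar p_u\,du$. By \eqref{eq:chain},
$$|\E_t\bar p_u-\bar p_t|=|\E_t[(I_d-\mathsf J_{t,u})^T\bar p_u]|\le Cw(x)(u-t)^{1/2}(l-u)^{-1/2}.$$
Since $\int_t^{t+\eps}(l-u)^{-1/2}du\le2\eps(l-t)^{-1/2}$, we obtain
$$|\E_t[f(X_l)N_\eps]-\bar p_t|\le Cw(x)\eps^{1/2}(l-t)^{-1/2}.$$
Together with the bound on $\bar p_t$, this proves both estimates.
\end{proof}

The next proposition replaces the linear parabolic equation for the auxiliary value function. Its field $p$ plays the role of $D_xv$, although we never need to differentiate $v$.

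Fix an environment, a flow $m$, a policy $\pi$ and $t<T$. Put $\beta(s,y)=\tilde b(s,y,m_s,\pi(s,y))$. Let $f$ be an $H$-valued progressive field on $[t,T]$, and let $g$ be $H$-valued and $\Gc_T\otimes\mathcal B(\R^d)$-measurable. For $(s,y)\in[t,T)\times\R^d$, with $X$, $D=D^\pi$ and $N_\eps$ all started from $(s,y)$, define
\begin{equation}\label{eq:vp}
R_u=g(X_T)+\int_u^Tf(l,X_l)dl,\qquad v(s,y)=\E_s[D_TR_s],\qquad p_\eps(s,y)=\E_s\Big[\frac{D_T}{D_{s+\eps}}R_{s+\eps}N_\eps\Big].
\end{equation}

\begin{Proposition}\label{prop:gradient}
Suppose $|f|,|g|\le w$. There is an $H^d$-valued progressive field $p$ such that the following hold for every $(s,y)\in[t,T)\times\R^d$.
\begin{itemize}
\item[(i)] For $0<\eps\le(T-s)/2$, a.s.,
$$|v(s,y)|+\sqrt{T-s}\,|p(s,y)|\le Cw(y),\qquad\sqrt{T-s}\,|p(s,y)-p_\eps(s,y)|\le Cw(y)\sqrt\eps .$$
\item[(ii)] With $X=X^{s,y}$, the process $(v(u,X_u))_{s\le u<T}$ has a c\`adl\`ag modification. For every control $\alpha$,
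\begin{equation}\label{eq:difference}
\E_s[D_T^\alpha R_s]=v(s,y)+\E_s\Big[D_T^\alpha\int_s^T\big(\tilde b(u,X_u,m_u,\alpha_u)-\beta(u,X_u)\big)\cdot p(u,X_u)du\Big].
\end{equation}
\end{itemize}
\end{Proposition}

\begin{proof}
\textbf{Step 1.} We construct $p$. For a progressive field $\phi$ with $|\phi(l,y)|\le w(y)(T-l)^{-1/2}$, set
$$\Zc_\eps[g,\phi](s,y)=\E_s\Big[\Big(g(X_T)+\int_s^T\phi(l,X_l)dl\Big)N_\eps\Big],\qquad X=X^{s,y}.$$
Let $\eps'\le\eps\le(T-s)/2$. Use \eqref{eq:bis1} for $l<s+\eps$, and \eqref{eq:bis2} for $l\ge s+\eps$ and for $g$. Since $\int_s^T(T-l)^{-1/2}(l-s)^{-1/2}dl$ is a universal constant, we get
\begin{equation}\label{eq:cauchy}
|\Zc_\eps[g,\phi]-\Zc_{\eps'}[g,\phi]|(s,y)\le Cw(y)\sqrt{\eps/(T-s)}.
\end{equation}
So the limit $\Zc[g,\phi]$ along $\eps=2^{-j}$ exists a.s.\ for each $(s,y)$, and it is a progressive field. By \eqref{eq:bis1}, $|\Zc[g,0](s,y)|\le Cw(y)(T-s)^{-1/2}$. Similarly, if $|\phi(l,y)|\le k(l)w(y)$ with $k$ deterministic, then
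$$|\Zc[0,\phi](s,y)|\le Cw(y)\int_s^Tk(l)(l-s)^{-1/2}dl .$$
Define $p^0=\Zc[g,f]$ and $p^{n+1}=\Zc[0,\beta\cdot p^n]$. Induction and the Beta integral give
$$|p^n(s,y)|\le\frac{C^{n+1}}{\Gamma((n+1)/2)}\,w(y)(T-s)^{(n-1)/2},$$
where we set $p^n=0$ on the null sets on which the bound fails. Thus $p=\sum_np^n$ satisfies the bound on $p$ in (i), and
$$p=\Zc[g,\phi],\qquad\phi:=f+\beta\cdot p .$$
The bound on $v$ follows from \eqref{eq:moments}.

\textbf{Step 2.} We identify $p$ as a martingale integrand. Let $X=X^{s,y}$, and let $M$ be the c\`adl\`ag square-integrable martingale with $M_T=g(X_T)+\int_s^T\phi(l,X_l)dl$. Fix one coordinate of $H$. By the Kunita--Watanabe decomposition, $d\langle M,L\rangle_u=\hat p_udu$ with $\hat p\in L^2(du\otimes\P)$. The flow property gives, for $s<u\le T-\eps$,
$$\Zc_\eps[g,\phi](u,X_u)=\eps^{-1}\E_u[M_T(L_{u+\eps}-L_u)]=\E_u\Big[\eps^{-1}\int_u^{u+\eps}\hat p_l\,dl\Big].$$
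Along $\eps=2^{-j}$, the left side tends a.e.\ to $p(u,X_u)$ and the right side tends to $\hat p_u$ in $L^2$. Hence $\hat p_u=p(u,X_u)$ a.e.

\textbf{Step 3.} Put $V_u=M_u-\int_s^u\phi(l,X_l)dl$ and $b^\alpha_l=\tilde b(l,X_l,m_l,\alpha_l)$. By Step 2, $d\langle D^\alpha,M\rangle_l=D_l^\alpha\,b_l^\alpha\cdot p(l,X_l)dl$. Therefore
$$\E_u\Big[\frac{D_T^\alpha}{D_u^\alpha}R_u\Big]=V_u+\E_u\Big[\frac{D_T^\alpha}{D_u^\alpha}\int_u^T\big(b_l^\alpha-\beta(l,X_l)\big)\cdot p(l,X_l)dl\Big].$$
The choice $\alpha=\pi$ gives $V_u=\E_u[(D_T/D_u)R_u]=v(u,X_u)$ a.s., and (ii) follows. Finally,
$$p_\eps(s,y)=\E_s[V_{s+\eps}N_\eps]=\Zc_\eps[g,\phi](s,y)-\E_s\Big[\int_s^{s+\eps}\phi(l,X_l)dl\;N_\eps\Big].$$
By \eqref{eq:moments}, the last term is at most $Cw(y)\sqrt{\eps/(T-s)}$ in norm. With \eqref{eq:cauchy}, this completes (i).
\end{proof}

We apply the proposition, after scaling, to the rewards of the self $\iota_{t,x}$:
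\begin{equation}\label{eq:selfdata}
f(s,y)=\tilde r(\iota_{t,x};s,y,m_s,\pi(s,y)),\qquad g(y)=F(\iota_{t,x};y,m_T).
\end{equation}
Denote the resulting fields by $v^{t,x}$ and $p^{t,x}$. Then $Y(t,x):=Y^{\pi,m}(t,x)=v^{t,x}(t,x)$. Define
$$P(t,x)=p^{t,x}(t,x),\qquad S(t,x)=w(x)^{-2}\big(Y(t,x),\sqrt{T-t}\,P(t,x)\big)\in H\times H^d.$$
The field $S=S^{\pi,m}$ is the quantity to be forecast. We record three of its properties.

First, apply part (i) to the real data $\langle z,f\rangle$, $\langle z,g\rangle$, for $z$ in a countable dense subset of the polar of $\Kc$. By the bipolar theorem there is a constant $C_*$, independent of the environment, $\pi$ and $m$, such that
\begin{equation}\label{eq:Srange}
S(t,x)\in\Sc:=(C_*\Kc)^{1+d}\quad\text{a.s.}
\end{equation}
The set $\Sc$ is compact and convex.

Second, for $\gamma\in(0,\frac12]$ and $\eps=\gamma(T-t)$, use \eqref{eq:vp} and \eqref{eq:selfdata}, started from $(t,x)$, to define
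$$S_\gamma(t,x)=w(x)^{-2}\Big(\E^1[D_TR_t],\ \sqrt{T-t}\;\E^1\Big[\frac{D_T}{D_{t+\eps}}R_{t+\eps}N_\eps\Big]\Big).$$
This field is not adapted, but its definition involves no conditioning on $\mathbb G$. By \eqref{eq:moments} and part (i),
\begin{equation}\label{eq:Sgamma}
\E|S_\gamma(t,x)|^2\le C/\gamma,\qquad\big|S(t,x)-\E[S_\gamma(t,x)\mid\Gc_t]\big|\le C\sqrt\gamma .
\end{equation}
In particular $S$ has a progressive $\Sc$-valued version. We use it, and the corresponding versions of $Y$ and $P$.

Third, let $s\in[t,T)$. By \eqref{eq:vp} and part (i), $v(s,y)$ and $p(s,y)$ are linear in the data on $[s,T]$ and commute with bounded $\Gc_s$-measurable factors. Apply part (i) to the difference of the data of $\iota_{t,x}$ and $\iota_{s,y}$, divided by $\Delta(\iota_{t,x},\iota_{s,y})+1/j$, and let $j\to\infty$. This gives
\begin{equation}\label{eq:selves}
|v^{t,x}(s,y)-Y(s,y)|+\sqrt{T-s}\,|p^{t,x}(s,y)-P(s,y)|\le Cw(y)\,\Delta(\iota_{t,x},\iota_{s,y})\quad\text{a.s.}
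\end{equation}

\subsection{Continuity of the value function and its gradient}

Consider one space $(\Omega^0,\Gc,\P^0)$. For each $n\in\N\cup\{\infty\}$, let $(\mathbb G^n,B^n)$ be an environment on it, with a policy $\pi^n$ and a flow $m^n$. In this subsection we assume
\begin{equation}\label{eq:conv}
(\pi^n,m^n,B^n)\to(\pi^\infty,m^\infty,B^\infty)\quad\text{a.s.\ in }\Yc(U)\times\Ms\times C([0,T];\R^{d_0}).
\end{equation}
No relation between the filtrations is assumed. Fix $(t,x)$ with $t<T$. The objects associated with the $n$-th triple and started from $(t,x)$ carry a superscript $n$.

\begin{Lemma}\label{lm:paths}
Under \eqref{eq:conv}, the following convergences hold in $L^k(\P)$ for every finite $k$.
\begin{itemize}
\item[(i)] $X_s^n\to X_s^\infty$ and $L_s^n\to L_s^\infty$ for each $s$.
\item[(ii)] Let $\phi^n$ be real fields with $|\phi^n|\le w$. Suppose that a.s.\ $\phi^n\to\phi^\infty$ weak-$*$ in $L^\infty$ on each bounded subset of $[t,T]\times\R^d$. Then $\int_t^T\phi^n(s,X^n_s)ds\to\int_t^T\phi^\infty(s,X^\infty_s)ds$.
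\item[(iii)] Let $g^n:\Omega^0\times\R^d\to\R$ be measurable with $|g^n|\le w$. Suppose that a.s.\ $g^n\to g^\infty$ pointwise. Then $g^n(X_T^n)\to g^\infty(X_T^\infty)$.
\end{itemize}
\end{Lemma}

\begin{proof}
By \eqref{eq:moments}, it suffices to prove convergence in probability.

(i) Suppose $\theta^n\to\theta^\infty$ in $L^2(ds\otimes\P)$, with each $\theta^n$ progressive for its own filtration. We claim that $\int_t^s\theta^ndB^n\to\int_t^s\theta^\infty dB^\infty$ in probability. Replace $\theta^n_u$ by $\delta^{-1}\int_{(u-\delta)\vee t}^u\theta_l^ndl$. By It\^o's isometry, the error tends to zero with $\delta$, uniformly in $n$. For fixed $\delta$, integration by parts removes the stochastic integral, and the claim follows from the uniform convergence of $B^n$.

The coefficients are jointly continuous in $(x,m)$. By the claim and induction, each Picard iterate of \eqref{eq:X} converges in $L^2$ at each time as $n\to\infty$. The iterates approximate $X^n$ uniformly in $n$, so $X^n_s\to X_s^\infty$. The convergence of $L_s^n$ follows because $\Sigma$ is bounded and continuous in $(x,m)$.

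(ii) By \eqref{eq:moments}, we may cut off in space and assume that the $\phi^n$ are uniformly bounded and supported in one ball. By \eqref{eq:average}, we may then replace $\phi^n$ by $\phi^n*\rho_\delta$ with $\delta$ fixed. These fields are uniformly Lipschitz in space, so by (i) we may replace $X^n$ by $X^\infty$. What remains is $\iint\phi^n(s,y)\rho_\delta(X_s^\infty-y)\,dy\,ds$, which converges a.s.\ by the weak-$*$ convergence.

(iii) Cut off as in (ii). Put $\bar g=g^\infty*\rho_{\delta'}$ and $\psi^n=|g^n-\bar g|$. By \eqref{eq:density} with $u=t$, the difference $\E\psi^n(X_T^n)-\E(\psi^n*\rho_\delta)(X_T^n)$ is $O(\delta^{1/2})$ uniformly in $n\le\infty$. For fixed $\delta$, the second expectation converges to its value at $n=\infty$. Hence $\E\psi^n(X_T^n)\to\E\psi^\infty(X_T^\infty)$. Since $\bar g(X_T^n)\to\bar g(X_T^\infty)$,
$$\limsup_n\E|g^n(X_T^n)-g^\infty(X_T^\infty)|\le2\,\E\big[|g^\infty-\bar g|(X_T^\infty)\big].$$
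As $\delta'\to0$, $\bar g\to g^\infty$ a.e. The right side then tends to zero by Lemma \ref{lm:density}.
\end{proof}

The controlled drifts converge only weakly, so the densities $D^n$ need not converge in probability. The following weaker property is enough.

\begin{Lemma}\label{lm:girsanov}
Assume \eqref{eq:conv}. Let $u\in[t,T]$, and let $\Psi^n\to\Psi^\infty$ in $L^2(\P;H)$. Then
$$\E^1\big[(D_T^n/D_u^n)\Psi^n\big]\to\E^1\big[(D_T^\infty/D_u^\infty)\Psi^\infty\big]\quad\text{in }L^1(\P^0;H).$$
\end{Lemma}

\begin{proof}
By \eqref{eq:moments}, we may take $\Psi^n=\Psi^\infty$. We have $D_T^n/D_u^n=Z_T^n$, where
$$Z^n_s=1+\int_0^sZ^n_l\theta^n_l\cdot dW_l,\qquad\theta_s^n=\mathbf 1_{\{s>u\}}\Sigma^T(s,X_s^n,m_s^n)\beta^n(s,X_s^n).$$
The $\theta^n$ are uniformly bounded. By (Y2) and Lemma \ref{lm:paths}(ii), $\int_0^s\theta^ndl\to\int_0^s\theta^\infty dl$ in $L^2(\P)$ for each $s$. Any subsequence has a further subsequence along which, for a.e.\ $\omega^0$, this convergence holds in $L^2(\P^1)$ for all rational $s$, and hence for all $s$.

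Fix such an $\omega^0$ and work on $\Omega^1$. Then $\E^1|Z_s^n-Z_{s'}^n|^2\le C|s-s'|$. Let $\bar Z_T$ be a weak limit point of $Z_T^n$ in $L^2(\P^1)$. Along the corresponding subsequence, $Z_s^n$ converges weakly to $\bar Z_s=\E^1[\bar Z_T\mid\Fc_s^1]$, which obeys the same increment bound. For bounded $\chi$ and $s<s'$,
$$\E^1\Big[\chi Z_s^n\int_s^{s'}\theta^ndl\Big]\to\E^1\Big[\chi\bar Z_s\int_s^{s'}\theta^\infty dl\Big].$$
Sum over fine partitions and use the increment bound. It follows that $Z^n\theta^n\to\bar Z\theta^\infty$ weakly in $L^2(ds\otimes\P^1)$. The It\^o integral is a bounded linear map, so $\bar Z=1+\int\bar Z\theta^\infty\cdot dW$. Thus $\bar Z=Z^\infty$, and $Z_T^n\to Z_T^\infty$ weakly.

The map $\chi\mapsto\E^1[\chi\Psi^\infty]$ is Hilbert--Schmidt from $L^2(\P^1)$ to $H$. Hence $\E^1[Z_T^n\Psi^\infty]\to\E^1[Z_T^\infty\Psi^\infty]$ in norm. These variables are dominated by $C(\E^1|\Psi^\infty|^2)^{1/2}$, and the lemma follows.
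\end{proof}

\begin{Proposition}\label{prop:Scont}
Under \eqref{eq:conv}, $S_\gamma^n(t,x)\to S_\gamma^\infty(t,x)$ in $L^1(\P^0)$ for each $\gamma\in(0,\frac12]$ and $(t,x)\in[0,T)\times\R^d$.
\end{Proposition}

\begin{proof}
The labels $(t,x,m_t^n)$ converge a.s. By Assumption \ref{ass}(iii) and (Y2), each coordinate of the data \eqref{eq:selfdata} satisfies, up to a constant factor, the hypotheses of Lemma \ref{lm:paths}(ii) or (iii). So each coordinate of $R_u^n$ converges in every $L^k$. The finite-dimensional coordinate projections converge to the identity uniformly on $\Kc$. With \eqref{eq:moments}, this gives $R_u^n\to R_u^\infty$ in every $L^k(\P;H)$. Now apply Lemma \ref{lm:girsanov} to $R_t^n$ and to the components of $R_{t+\eps}^nN_\eps^n$.
\end{proof}

\subsection{Continuity of the induced population flow}

Let $Q^{\pi,m}$ be the random law on paths given by $Q^{\pi,m}(\Psi)=\int\E^1[D_T^{\pi,0,x}\Psi(X^{0,x})]\nu(dx)$. Its marginal flow is $\mu^{\pi,m}$.

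\begin{Proposition}\label{prop:flow}
There is a constant $C^*>0$ such that $\E\,\Theta(Q^{\pi,m})\le C^*$ for every environment, policy and flow. The process $\mu^{\pi,m}$ is a flow, and for bounded $1$-Lipschitz $\varphi$,
\begin{equation}\label{eq:mutime}
\E|\mu_t^{\pi,m}(\varphi)-\mu_s^{\pi,m}(\varphi)|\le C|t-s|^{1/2}.
\end{equation}
Under \eqref{eq:conv}, $\mu_t^{\pi^n,m^n}(\varphi)\to\mu_t^{\pi^\infty,m^\infty}(\varphi)$ in $L^1(\P^0)$ for all $t$ and $\varphi\in C_b(\R^d)$.
\end{Proposition}

\begin{proof}
Kolmogorov's criterion and \eqref{eq:moments} give $\E\big([X^{0,x}]^8\big)\le C(1+|x|)^8$. By the Cauchy--Schwarz inequality,
$$\E\,\Theta(Q^{\pi,m})\le C\int(1+|x|)^2\nu(dx)=:C^*.$$
In particular, $\mu^{\pi,m}$ has paths in $\Ms$. The same inequality and \eqref{eq:moments} give \eqref{eq:mutime}. Since $D$ is an $(\widehat\Fc_s)$-martingale, $\E^1[D_T\varphi(X_t)]=\E^1[D_t\varphi(X_t)]$ is $\Gc_t$-measurable. For the last claim, apply Lemma \ref{lm:girsanov} to $\varphi(X_t^n)$ for each starting point and integrate against $\nu$.
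\end{proof}

\subsection{The set-valued mapping and its fixed points}

For $\iota=(t,x,m)$ with $t<T$, a forecast $\zeta=(\zeta_0,\zeta_1)\in\Sc\subset H\times H^d$ and an action $a\in U$, define
\begin{align*}
\mathsf H(\iota,\zeta,a)&=\Big\langle\nabla G\big(\iota,w(x)^2\zeta_0\big),\ \frac{w(x)^2}{\sqrt{T-t}}\,b(t,x,m,a)\cdot\zeta_1+r(\iota;t,x,m,a)\Big\rangle,\\
\gap(\iota,\zeta,a)&=1\wedge\Big(\max_{a'\in U}\mathsf H(\iota,\zeta,a')-\mathsf H(\iota,\zeta,a)\Big).
\end{align*}
Both functions are Borel, and they are continuous in $(m,\zeta,a)$ for fixed $(t,x)$. By the measurable maximum theorem \cite[Theorem 18.19]{AB}, there is a Borel map $a^*$ with $\gap(\iota,\zeta,a^*(\iota,\zeta))=0$. Our aim is to find an environment, a policy and a flow such that
\begin{equation}\label{eq:target}
m=\mu^{\pi,m},\qquad\int_U\gap\big(\iota_{t,x},S^{\pi,m}(t,x),a\big)\pi(t,x,da)=0\quad\text{for a.e.\ }(t,\omega^0,x).
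\end{equation}

We first solve a version of \eqref{eq:target} with finite public information. Let the environment be the Wiener space of $B$. Fix $n\in\N$, and put $\delta_n=T/n$ and $t_k=k\delta_n$. Choose a Borel map $q_n:\R^{d_0}\to\R^{d_0}$ with finite range such that $\E|B_{\delta_n}-q_n(B_{\delta_n})|\le n^{-2}$ and each value is taken with positive probability. Put
$$\widehat B_t^n=\sum_{k\ge1:\,t_k\le t}q_n(B_{t_k}-B_{t_{k-1}}),\qquad\Hc_t^n=\sigma(\widehat B_s^n:s\le t).$$
Then $\E|\widehat B_t^n-B_t|\to0$ for each $t$. Let $c_n=C^*/\min_A\P^0(A)$, where $A$ runs over the finitely many atoms of $\Hc_T^n$.

Let $\Ec_n$ be the set of $(\Hc_t^n)$-adapted random elements $(\Lambda,m)$ of $\Yc(U\times\Sc)\times\Ms_{c_n}$. Such an element consists of one value for each atom of $\Hc^n_T$. Adaptedness means that two values agree on $[0,t]$ whenever their atoms lie in the same atom of $\Hc_t^n$. These constraints are closed and affine. By (Y1) and Lemma \ref{lm:compact}, $\Ec_n$ is a nonempty, compact, convex and metrizable subset of a Hausdorff locally convex space.

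For $(\Lambda,m)\in\Ec_n$, let $\pi$ be the $U$-marginal of the kernel of $\Lambda$, and put
\begin{equation}\label{eq:update}
\widehat S(t,x)=\E\big[S^{\pi,m}(t,x)\mid\Hc_t^n\big],\qquad\widehat m_t=\E\big[\mu^{\pi,m}_{(t-\delta_n)^+}\mid\Hc_T^n\big].
\end{equation}
By \eqref{eq:Srange}, $\widehat S$ takes values in $\Sc$. Define $\Phi_n(\Lambda,m)$ as the set of $(\Lambda',m')\in\Ec_n$ such that $m'=\widehat m$ and, on every atom,
\begin{equation}\label{eq:Phi}
\int\Big(|\zeta-\widehat S(t,x)|+\gap\big((t,x,m_t),\zeta,a\big)\Big)\Lambda'(dt,dx,da,d\zeta)=0 .
\end{equation}

\begin{Theorem}[Existence of a fixed point]\label{thm:fixed}
For every $n$, the mapping $\Phi_n$ has a fixed point $(\Lambda^n,m^n)$, and $\P^0(m^n\notin\Ms_c)\le C^*/c$ for all $c>0$. If $\sigma^0\equiv0$, then \eqref{eq:target} has a solution with $\Omega^0$ a single point.
\end{Theorem}

\begin{proof}
By the Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB}, a fixed point exists if $\Phi_n$ has nonempty convex values and a closed graph. Convexity is clear from \eqref{eq:Phi}.

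\textbf{Step 1.} The values are nonempty. On an atom $A$, $\widehat m$ is the marginal flow of the law $Q_A$ obtained by averaging $Q^{\pi,m}$ over $A$ and delaying paths by $\delta_n$. The delay does not increase $\Theta$, so
\begin{equation}\label{eq:QA}
\sum_A\P^0(A)\,\Theta(Q_A)\le C^*.
\end{equation}
Hence $\widehat m$ takes values in $\Ms_{c_n}$. Let $t_k$ be the last grid point not exceeding $t$. Then $\mu^{\pi,m}_{(t-\delta_n)^+}$ is $\Gc_{t_k}$-measurable, and the increments of $B$ after $t_k$ are independent of $\Gc_{t_k}$. So $\widehat m_t$ is $\Hc_t^n$-measurable. The Dirac kernel at $\big(a^*(\iota_{t,x},\widehat S(t,x)),\widehat S(t,x)\big)$ defines an adapted $\Lambda'$ that satisfies \eqref{eq:Phi}.

\textbf{Step 2.} The graph is closed. Let $(\Lambda_k,m_k)\to(\Lambda,m)$ in $\Ec_n$. Then \eqref{eq:conv} holds with a fixed environment. By Proposition \ref{prop:flow} and the compactness of $\Ms_{c_n}$, $\widehat m_k\to\widehat m$ on each atom. By \eqref{eq:Sgamma}, $\widehat S_k(t,x)$ is within $C\sqrt\gamma$ of $\E[S_{k,\gamma}(t,x)\mid\Hc_t^n]$, and likewise for $\widehat S$. Proposition \ref{prop:Scont} therefore gives $\widehat S_k(t,x)\to\widehat S(t,x)$ for all $(t,x)$ with $t<T$, on each atom. The integrands in \eqref{eq:Phi} are bounded and, for each $(t,x)$, converge uniformly in $(a,\zeta)$. By (Y2), \eqref{eq:Phi} passes to the limit.

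\textbf{Step 3.} At a fixed point, $m^n=\widehat m$. The probability bound follows from \eqref{eq:QA} and Markov's inequality.

If $\sigma^0\equiv0$, repeat the argument with $\Omega^0$ a single point, trivial filtrations, and no delay in \eqref{eq:update}. Then $\widehat S=S^{\pi,m}$ and $\widehat m=\mu^{\pi,m}$, so a fixed point solves \eqref{eq:target}.
\end{proof}

\subsection{Passage to the limit}

\begin{Proposition}\label{prop:limit}
There exist an environment, a policy $\pi$ and a flow $m$ that satisfy \eqref{eq:target}.
\end{Proposition}

\begin{proof}
\textbf{Step 1.} We construct the environment. The laws of $(\Lambda^n,m^n,B)$ are tight, by Theorem \ref{thm:fixed} and Lemma \ref{lm:compact}. By Skorokhod's theorem, along a subsequence there are copies on one complete probability space with
$$(\Lambda^n,m^n,B^n)\to(\Lambda^\infty,m^\infty,B^\infty)\quad\text{a.s.}$$
For $n\le\infty$, let $\mathbb G^n$ be the usual augmentation of the filtration generated by $(\Lambda^n|_{[0,t]},m^n_{\cdot\wedge t},B^n_{\cdot\wedge t})$. For finite $n$ this is the augmented filtration of $B^n$. All objects of the previous subsection are the same functions of $B^n$ as they were of $B$. In particular, we define $\widehat B^n$ and $\Hc_t^n$ from $B^n$, and the fixed-point identities still hold.

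Call $\chi$ a \emph{$t$-test} if it is a bounded continuous function of $\Lambda|_{[0,t]}$, $m_{\cdot\wedge t}$ and finitely many values of $B$ on $[0,t]$. Put $\chi^n=\chi(\Lambda^n,m^n,\widehat B^n)$ for finite $n$, and $\chi^\infty=\chi(\Lambda^\infty,m^\infty,B^\infty)$. Then $\chi^n$ is $\Hc_t^n$-measurable, and $\chi^n\to\chi^\infty$ in probability. The increments of $B^n$ after $t$ are independent of $\chi^n$, and this passes to the limit. So $B^\infty$ is a $\mathbb G^\infty$-Brownian motion. By (Y3), the $U$-marginal $\pi^\infty$ of $\Lambda^\infty$ is a policy. We are thus in the situation \eqref{eq:conv}.

\textbf{Step 2.} We prove consistency. Let $\chi$ be a $T$-test, let $\varphi$ be bounded and Lipschitz, and write $\mu^n=\mu^{\pi^n,m^n}$. By \eqref{eq:update},
$$\E\big[\chi^n\big(m_t^n(\varphi)-\mu^n_{(t-\delta_n)^+}(\varphi)\big)\big]=0 .$$
Proposition \ref{prop:flow} gives $\E[\chi^\infty(m_t^\infty(\varphi)-\mu_t^\infty(\varphi))]=0$. The difference is $\Gc_T^\infty$-measurable, and the $T$-tests generate $\Gc^\infty_T$ up to null sets. So the difference vanishes a.s. Both flows are continuous in $t$, and hence $m^\infty=\mu^\infty$ a.s.

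\textbf{Step 3.} We show that the limiting forecast is exact. Fix $t_0<T$, a $t_0$-test $\chi$, a bounded continuous real function $\psi(t,x,\zeta)$, and a vector $z\in H^{1+d}$. For an integrable field $\Xi$ and $n\le\infty$, put
$$I^n(\Xi)=\E\Big[\chi^n\int\mathbf 1_{\{t>t_0\}}\psi(t,x,\zeta)\,\langle z,\zeta-\Xi(t,x)\rangle\,\Lambda^n(dt,dx,da,d\zeta)\Big].$$
For finite $n$ and $t>t_0$, both $\chi^n$ and the kernel $\Lambda^n(t,x,\cdot)$ are $\Hc_t^n$-measurable. Moreover, by \eqref{eq:Phi}, $\zeta=\E[S^n(t,x)\mid\Hc_t^n]$ holds $\Lambda^n$-a.e. Hence $I^n(S^n)=0$.

For every $n\le\infty$ the same two factors are $\Gc_t^n$-measurable. So \eqref{eq:Sgamma} gives
$$|I^n(S^n)-I^n(S_\gamma^n)|\le c\sqrt\gamma,$$
with $c$ independent of $n$ and $\gamma$. By Proposition \ref{prop:Scont}, \eqref{eq:Sgamma} and dominated convergence,
$$\E\iint|S_\gamma^n-S_\gamma^\infty|(t,x)\,h(x)\,dt\,dx\to0 .$$
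Thus $I^n(S_\gamma^n)-I^n(S_\gamma^\infty)\to0$. Since $S_\gamma^\infty\in L^1(h\,dt\,dx)$ a.s., (Y2) and dominated convergence give $I^n(S_\gamma^\infty)\to I^\infty(S_\gamma^\infty)$. Letting $n\to\infty$ and then $\gamma\to0$, we obtain
\begin{equation}\label{eq:calibration}
I^\infty(S^\infty)=0 .
\end{equation}

The functions $\mathbf 1_{\{t>t_0\}}\chi^\infty\psi(t,x,\zeta)$ form a multiplicative class. On $\{t>0\}$, they generate the product of the predictable $\sigma$-field of the unaugmented limit filtration with the Borel sets of $\R^d\times\Sc$. By the monotone class theorem, \eqref{eq:calibration} stays true when such a function is replaced by any bounded function measurable for this product. The progressive field $S^\infty$ agrees for a.e.\ $(t,\omega^0,x)$ with a field measurable for this product. We may therefore use the function $\langle z,\zeta-S^\infty(t,x)\rangle$ itself. Summing over an orthonormal basis of vectors $z$ yields
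$$\E\int|\zeta-S^\infty(t,x)|^2\,\Lambda^\infty(dt,dx,da,d\zeta)=0 .$$

\textbf{Step 4.} By \eqref{eq:Phi}, $\int\gap((t,x,m_t^n),\zeta,a)\,d\Lambda^n=0$ a.s.\ for finite $n$. By (Y2), the same holds for $n=\infty$. Step 3 allows us to replace $\zeta$ by $S^\infty(t,x)$. With Step 2, this is \eqref{eq:target} for $(\pi^\infty,m^\infty)$.
\end{proof}

\subsection{Verification of the equilibrium conditions}

\begin{Proposition}[Verification]\label{prop:verify}
Every solution of \eqref{eq:target} satisfies Definition \ref{def:eq}(a).
\end{Proposition}

\begin{proof}
Fix $(t,x)$ with $t<T$. Let $X=X^{t,x}$ and $\iota_s=(s,X_s,m_s)$. The constant $c$ below may depend on $(t,x)$, but not on $j$, $\eps$ or $\alpha$. Put $e_1=\infty$. Let $j\ge2$ and $0<\eps\le(T-t)/j$, let $\alpha$ be a control, and write $\alpha'=\alpha\otimes_{t,\eps}\pi$.

\textbf{Step 1.} We compute the change in expected reward. For $t<s<t+\eps$, set
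\begin{align*}
A_s={}&\big(\tilde b(s,X_s,m_s,\alpha_s)-\beta(s,X_s)\big)\cdot p^{t,x}(s,X_s)\\
&+\tilde r(\iota_t;s,X_s,m_s,\alpha_s)-\tilde r(\iota_t;s,X_s,m_s,\pi(s,X_s)).
\end{align*}
By \eqref{eq:difference},
\begin{equation}\label{eq:dY}
\delta Y:=Y^{\alpha',m}(t,x)-Y(t,x)=\E_t\Big[D_T^{\alpha'}\int_t^{t+\eps}A_s\,ds\Big].
\end{equation}
Since $T-s\ge(T-t)/2$, Proposition \ref{prop:gradient}(i) gives $|A_s|\le cw(X_s)$ a.e. Hence $|\delta Y|\le c\eps$.

\textbf{Step 2.} We compare with the later selves. Define $A_s'$ as $A_s$, with $P(s,X_s)$ and $\iota_s$ in place of $p^{t,x}(s,X_s)$ and $\iota_t$. By \eqref{eq:selves} and Lemma \ref{lm:density}, $|A_s-A_s'|\le cw(X_s)\Delta(\iota_t,\iota_s)$ a.e. Put
$$\ell_s=\nabla G(\iota_s,Y(s,X_s)),\qquad\bar\ell_s=\ell_s/(1+|\ell_s|).$$
The number $\langle\ell_s,A_s'\rangle$ is the integral of $\mathsf H(\iota_s,S(s,X_s),\cdot)$ against $\alpha_s-\pi(s,X_s)$. By \eqref{eq:target} and Lemma \ref{lm:density}, it is nonpositive for a.e.\ $(s,\omega)$. Therefore, a.e.,
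\begin{equation}\label{eq:kappa}
\langle\bar\ell_t,A_s\rangle\le|\bar\ell_t-\bar\ell_s||A_s|+|A_s-A_s'|\le c\kappa_s,\qquad\kappa_s:=w(X_s)\big(|\bar\ell_s-\bar\ell_t|+\Delta(\iota_t,\iota_s)\big).
\end{equation}
The process $\kappa$ is defined on $(t,T)$ and does not depend on $\alpha$ or $\eps$.

\textbf{Step 3.} We show that $\kappa_s$ vanishes as $s\downarrow t$. Almost surely $\iota_s\to\iota_t$, so $\Delta(\iota_t,\iota_s)\to0$. Let $V$ be the c\`adl\`ag modification of $v^{t,x}(s,X_s)$ from Proposition \ref{prop:gradient}(ii). Then $V_t=Y(t,x)$. By \eqref{eq:selves}, a.s.,
$$|Y(s,X_s)-V_s|\le Cw(X_s)\Delta(\iota_t,\iota_s)\quad\text{for a.e.\ }s.$$
So $Y(s,X_s)\to Y(t,x)$ as $s\downarrow t$ outside a Lebesgue-null set. By the continuity of $\nabla G$,
$$\kappa^j:=\esssup_{t<s<t+(T-t)/j}\kappa_s\ \downarrow\ 0\quad\text{a.s.},$$
where the essential supremum is taken pathwise with respect to Lebesgue measure. Also $\kappa^j\le c\sup_sw(X_s)^2$. By \eqref{eq:moments} and conditional dominated convergence, $\E_t[(\kappa^j)^2]\to0$ a.s.

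\textbf{Step 4.} By \eqref{eq:dY}, \eqref{eq:kappa} and the Cauchy--Schwarz inequality,
$$\langle\ell_t,\delta Y\rangle\le c\eps(1+|\ell_t|)\,\E_t[(\kappa^j)^2]^{1/2}.$$
The mean value theorem for $G(\iota_t,\cdot)$ and the bound $|\delta Y|\le c\eps$ now give \eqref{eq:spike} with
$$e_j=c(1+|\ell_t|)\,\E_t[(\kappa^j)^2]^{1/2}+c\sup_{|z|\le cT/j}\big|\nabla G(\iota_t,Y(t,x)+z)-\ell_t\big| .$$
Both terms tend to zero a.s.
\end{proof}

\begin{Theorem}[Existence of weak relaxed mean-field equilibrium]\label{thm:main}
Let Assumption \ref{ass} hold, let $T>0$, and let $\nu\in\Pc_2(\R^d)$.
\begin{itemize}
\item[(i)] There exists a weak relaxed mean-field equilibrium in the sense of Definition \ref{def:eq}.
\item[(ii)] If $\sigma^0\equiv0$, there exists a deterministic one. It consists of a Borel feedback $\pi^*:[0,T]\times\R^d\to\Pc(U)$ and a nonrandom flow $m^*\in\Ms$.
\end{itemize}
\end{Theorem}

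\begin{proof}
Proposition \ref{prop:limit} gives a solution of \eqref{eq:target}. When $\sigma^0\equiv0$, Theorem \ref{thm:fixed} gives one with $\Omega^0$ a single point. The first identity in \eqref{eq:target} is condition (b) of Definition \ref{def:eq}, and Proposition \ref{prop:verify} gives condition (a).
\end{proof}

\begin{Remark}\normalfont
By Remark \ref{rem:examples}(1), part (ii) contains the existence theorem of \cite{WZ}. In part (i), as in the time-consistent theory of \cite{CDL}, the public filtration is part of the solution, and we do not claim that it is generated by $B$. Nor do we claim uniqueness or the existence of pure equilibria. The proof relies on the ellipticity of $\sigma$ and on the absence of the control from both volatilities.
\end{Remark}

\end{document}
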